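\documentclass[12pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Classical strategies and the value of speed in quantum races}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Ray and Santha found an approximate Nash equilibrium for quantum computers racing to solve a search problem, assuming that each commits to a single measurement time. We ask how much can be gained by changing the puzzle, when a player may deviate to any quantum query algorithm.

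For every number $n$ of players we construct a puzzle, relative to a structured classical oracle, for which a deterministic \emph{classical} algorithm is an approximate Nash equilibrium. More generally, for each fixed integer $s$, a quantum player who is $s$ times faster than the others wins with probability at most $(1+o(1))s^2/n$ as the race gets longer. This holds even if she may measure after an opponent announces a solution, and wins all ties.

We then show that $s^2/n$ is optimal, including the constant. For any puzzle whose verification does not depend on time, and any common strategy of the opponents, the faster player can win with probability $(1-o(1))s^2/n$. Here $n$ and the length of the race tend to infinity first, and then $s$ does. If this bound is attained, then collisions are asymptotically at least twice as likely as in classical Bitcoin mining with the same expected duration. Our puzzle attains this factor of two as well.
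\end{abstract}

\section{Introduction}
In a \emph{quantum race}, several quantum computers work on a puzzle and the first to solve it is paid. Lee, Ray and Santha \cite{LRS19} introduced these games as a model of quantum Bitcoin mining. In their model a player picks a time in advance, runs an algorithm such as Grover's until that time, and measures once. They found an approximate Nash equilibrium and showed that it has a small probability of a \emph{collision}, the event that two players finish first together. Collisions matter because they fork the blockchain.

A quantum miner has many more options than this. She can restart, measure weakly, or amplify different parts of a computation by different amounts. She can also wait for a rival to announce a block and measure at that moment, which is the aggressive strategy of Sattath \cite{Sat18}. On the other hand, the designer of a currency is free to replace unstructured search by another puzzle. This leads to two questions.

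\begin{question}\label{q:one}
Is there a puzzle with a low-collision equilibrium that withstands every quantum deviation, including aggressive ones? Can the equilibrium strategy be classical?
\end{question}

\begin{question}\label{q:two}
Over all puzzles, how small can we make the reward for owning a faster machine, and how small can we make the collision probability?
\end{question}

\subsection{The model and results}
We work in the query model. Each of $n$ players has her own supply of independent instances of a puzzle, corresponding to the block headers she can choose. In one step she makes one query to the puzzle and a bounded number of queries to its verifier. The validity of a solution does not depend on when it is announced. A player of \emph{speed} $s$ makes $s$ steps per unit of time. Formal definitions are in Section~\ref{sec:prelim}.

Collisions become rarer in a longer race, so we compare races by the product $\mu\cdot\cp$ of the expected duration and the collision probability. For many classical miners with the usual memoryless proof of work, this product tends to $1/2$.

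\paragraph{A race with a classical equilibrium}
In Section~\ref{sec:example} we answer Question~\ref{q:one} positively. An instance of our \emph{sum puzzle} is a sequence of random numbers, and the solution is the sum of the first $J$ of them. The hidden length $J$ is a warm-up $K$ plus a geometric random variable. The \emph{honest} strategy adds up the numbers in order and tests each partial sum.

\begin{theorem}[Informal, see Theorem~\ref{thm:example} and Claim~\ref{clm:cp}]
For all $n\ge2$ and $K\ge 2$ there is an oracle puzzle with the following property. Against $n-1$ honest players of speed one, any quantum player of integer speed $s\le K/2$, even an aggressive one, wins with probability at most
\[
\frac{s^2}{n}\left(1+O\!\left(\frac sK\right)\right).
\]
When everyone is honest, $\cp\le 1/K$, and $\mu\cdot\cp\to1$ as $n,K\to\infty$.
\end{theorem}

Honest play earns $1/n$. Taking $s=1$, we see that it is an $O(1/(nK))$-approximate Nash equilibrium against all quantum algorithms. The intuition is that a player can make two instances interfere only after undoing her work on them, and the warm-up makes this too slow. The difficulty is that the proof cannot lose a constant factor.

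\paragraph{Lower bounds for every puzzle}
In Section~\ref{sec:lower} we show that no puzzle improves on the factor $s^2$.

\begin{theorem}[Informal, see Theorems~\ref{thm:lower} and~\ref{thm:collision}]
Take any puzzles and any common strategy of the players. Let $n$ and the median duration of the race tend to infinity.
\begin{enumerate}
\item A player of speed $s$ can win with probability $(1-o(1))s^2/n$, where $o(1)\to0$ as $s\to\infty$.
\item If she can do no better, then $\mu\cdot\cp\ge1-o(1)$.
\item If the common strategy is an equilibrium up to a factor $1+o(1)$, then $\mu\cdot\cp\ge0.517-o(1)$.
\end{enumerate}
\end{theorem}

The sum puzzle shows that the first two items are tight. The third rules out the classical value $1/2$, but we do not have a matching example.

Ordinary amplitude amplification \cite{BHMT02} gives the first item up to a constant factor. The exact constant, which is what forces the second item, needs a variable-time amplification in the spirit of Ambainis \cite{Amb12}. We run the electric network walk of Belovs \cite{Bel13} on the clock of the opponents' algorithm. Weighted walks on a clock were used by Jeffery \cite{Jef22}. We extract solutions by weak measurements, which were applied to search in \cite{Miz09,AH22}. The schedule of building up an amplitude and then holding it fixed appears in the work of Fang and Heunen \cite{FH26}. Our contribution here is a choice of weights and schedule that achieves the constant $1$ against every distribution of finishing times.

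\subsection{Application to Bitcoin}
Aggarwal et al.\ \cite{ABLST17} list the absence of a quantum advantage as a goal for proofs of work. They argue that the Momentum puzzle reduces the quantum speedup, although a polynomial speedup remains. Sattath \cite{Sat18} observes that a puzzle with no quantum advantage would prevent aggressive mining. Lacking one, he proposes a rule based on timestamps, and \cite{LRS19} appeals to this rule to justify committed measurement times. For the Bitcoin puzzle itself, Nerem and Gaur \cite{NG21} give conditions under which a quantum miner outperforms a classical one. Manson and Sanders \cite{MS26} study two aggressive miners who measure several times.

The closest work on general puzzles is by Park and Spooner \cite{PS22}. They prove that quantum speedups make rewards superlinear for a large class of proofs of work, and they avoid the problem by using a random beacon.

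Our example uses neither timestamps nor a beacon. It leaves a quantum speedup available to a player with unlimited time, but at equal speed it removes essentially all benefit from that speedup in the race. Our lower bound gives the exact asymptotic size of the superlinearity that must remain. These results concern a single race. The example also relies on an ideal verification oracle, so it is not yet a practical proof of work.

\section{Preliminaries}\label{sec:prelim}
The angle between unit vectors $\psi,\psi'$ is $\arccos\mathrm{Re}\langle\psi,\psi'\rangle$, which is a metric. The angle between a nonzero vector $\psi$ and the range of a projector $\Pi$ is $\arccos(\|\Pi\psi\|/\|\psi\|)$. This is the distance, in the same metric, from $\psi/\|\psi\|$ to the unit vectors of the range.

\begin{definition}[puzzle]
A \emph{puzzle} consists of an integer $\nu\ge0$ and a distribution over \emph{instances} $(H,V)$. Here $H$ is a function called the work oracle, and $V$ is a Boolean function called the verifier. A \emph{solution} is an input accepted by $V$.

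A \emph{strategy} is a quantum algorithm with access to a finite number, of its choice, of independent instances. It may address them in superposition. A \emph{step} consists of $\nu$ verifier queries, one work query, and $\nu$ further verifier queries, interleaved with arbitrary operations that do not depend on the instances. Controlled and inverse queries are allowed. A strategy may halt after any step, but only with a solution of one of its instances.
\end{definition}

The Bitcoin puzzle has $H=V$ and $\nu=0$. Since the shape of a step is symmetric, the inverse of a unitary step is again a step. A coherently controlled choice among several steps also costs one step.

\begin{definition}[race]
In a \emph{race}, $n$ players run strategies independently on independent instances. A player of speed $s\in\{1,2,\ldots\}$ completes her $t$-th step at time $t/s$. Speeds are $1$ unless stated otherwise. The players who halt first share a payoff of $1$. A \emph{collision} occurs if there are at least two of them.
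\end{definition}

\begin{definition}[aggressive player]
A \emph{$\Delta$-aggressive} player is told when the first of her opponents halts. She then makes $\Delta$ more steps and outputs a candidate, which she need not have verified. She wins the whole payoff if it is a solution.
\end{definition}

An ordinary player can keep any solution that she finds. Therefore an upper bound for $0$-aggressive players also bounds the payoff of every ordinary strategy.

\begin{definition}[family of races]
A \emph{family} specifies, for every $n\ge2$, a puzzle and a strategy $\mathcal A_n$. When all $n$ players use $\mathcal A_n$, let $T_n$ be the first halting time, $\mu_n$ its expectation, and $\cp_n$ the collision probability. We require that the median $L_n=\min\{t:\Pr[T_n\le t]\ge1/2\}$ is finite and tends to infinity.

Let $w_n(s)$ be the supremum of the payoff of an ordinary player of speed $s$ against $n-1$ players using $\mathcal A_n$. We put
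\[
\adv(s)=\limsup_{n\to\infty}\,n\,w_n(s),\qquad
\Gamma=\liminf_{s\to\infty}\frac{\adv(s)}{s^2}.
\]
\end{definition}

\section{A race with a classical equilibrium}\label{sec:example}
Fix integers $n,K\ge2$ and $\nu\ge1$, and set
\[
\theta=\arcsin\frac1{\sqrt{2n}},\qquad
\alpha=\frac{\theta\tan\theta}{K},\qquad
\beta=\frac{\theta\cot\theta}{K},\qquad
\lambda=\beta-\alpha=2(n-1)\alpha .
\]

\begin{definition}[sum puzzle]
An instance of the \emph{sum puzzle} with modulus $M$ has independent uniform values $H(1),H(2),\ldots\in\Z_M$. It also has an independent hidden integer $J$, with $\Pr[J>K+k]=\e^{-2\alpha k}$ for $k=0,1,2,\ldots$. The verifier accepts $(j,y)$ exactly when $j=J$ and $y=H(1)+\cdots+H(j)$.

The \emph{honest} strategy uses one instance. In step $j$ it queries $H(j)$ and verifies the $j$-th partial sum.
\end{definition}

The idea of drawing lottery tickets along one long computation appears in \cite{LW19}. We use sums because quantum queries do not help to compute a sum over a large group \cite{MP11}.

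The honest strategy halts at time $J$. Hence the first halting time $T$ of $n-1$ honest players satisfies
\begin{equation}\label{eq:T}
\Pr[T=t]=(\e^\lambda-1)\,\e^{-\lambda(t-K)}\qquad\text{for }t>K.
\end{equation}

\begin{theorem}\label{thm:example}
There is a modulus $M$, with $\log M=O(\log(nK\nu))$, for which the following holds. Let $s\ge1$ and $\Delta\ge0$ be integers with $s+\Delta<K$. Against $n-1$ honest players, every $\Delta$-aggressive player of speed $s$ wins with probability at most
\[
\frac{s^2}{n}\left(\frac{K+1}{K-s-\Delta}\right)^2\left(1+\frac2K\right).
\]
\end{theorem}

The proof has three parts. We first show that a player can learn about $J$ only while she holds at least $J$ terms of the sum. We then construct a subspace that represents no progress, and bound how quickly she can leave it. Finally we average over $T$.

\subsection{Depth and the ideal verifier}
We defer the player's measurements and purify her instances, which we index by $x$. The register $J_x$ starts in the unit vector $u$ given by $u(j)=\sqrt{\Pr[J=j]}$.

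Following Zhandry \cite{Zha19}, we write the purified work oracles in the Fourier basis. Its elements are finitely supported arrays $f(x,i)\in\Z_M$, and the initial array is $0$. A work query at $(x,i)$, with the answer register in the Fourier state $k$, adds $k$ to $f(x,i)$. The \emph{depth} of instance $x$ is
\[
r_x(f)=|\{i:f(x,i)\ne0\}|.
\]
On each basis state, a work query changes at most one depth, and by at most one.

\begin{lemma}\label{lem:ideal}
Each verifier query can be replaced by an \emph{ideal} unitary that
\begin{enumerate}
\item preserves every $J_x$ and the support of $f$, and
\item is the identity on basis states with $r_x(f)<J_x$ for all $x$.
\end{enumerate}
For a run of $t$ steps followed by a verification of the output, this changes the acceptance probability by at most $4(2\nu t+1)\sqrt{(t+1)/M}$.
\end{lemma}

\begin{proof}
Consider a verifier query made after $q$ work queries in the ideal run. By induction and item~1, the state is supported on arrays with at most $q$ nonzero entries. Fix the query $(x,j,y)$. If the answer qubit is $\ket+$, the query does nothing. If it is $\ket-$, the query acts as $I-2[J_x=j]\otimes P$, where $P$ projects onto the oracles for which the first $j$ terms of instance $x$ sum to $y$.

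Let $\mathbf 1$ be the indicator array of $(x,1),\ldots,(x,j)$. In the Fourier basis, $P$ is block diagonal over the lines $\{f+k\mathbf 1:k\in\Z_M\}$. On each line it projects onto one vector, whose entries all have modulus $M^{-1/2}$. Each of the $j$ varying coordinates is zero at exactly one point of the line. We replace $P$ by a projector $P'$, defined as follows.

Suppose that $j\le q$. On each line, delete from this vector the at most $j$ entries where a varying coordinate is zero. Let $P'$ project onto the span of what remains. Then $\|P-P'\|\le\sqrt{j/M}$. The remaining points of a line all have the same support, and they have $r_x\ge j$.

Suppose that $j>q$, and take $P'=0$. A point with at most $q$ nonzero entries has at least $j-q$ zeros among the varying coordinates. A line therefore contains at most $j/(j-q)\le q+1$ such points. Thus $P$ maps the current state to a vector of relative norm at most $\sqrt{(q+1)/M}$.

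In both cases items~1 and~2 hold. The real and ideal queries differ on the current ideal state by at most $2\sqrt{(q+1)/M}$. We sum these errors over the $2\nu t+1$ queries. Probabilities differ by at most twice the distance between the final states.
\end{proof}

\subsection{Measuring progress}
Put
\[
m=s+\Delta,\qquad \delta=\frac{\theta}{K-m},\qquad \omega=s\delta,\qquad \kappa=\frac{K+1}{K-m}.
\]
For each depth $r$ we choose a state $g_r$ of the register $J_x$ in which the solution is still out of reach. The warm-up allows these states to change slowly with $r$.

\begin{lemma}\label{lem:vectors}
There are real unit vectors $g_0=u,g_1,g_2,\ldots$ such that $g_r$ is supported on $\{j:j>r+m\}$, and the angle between $g_r$ and $g_{r+1}$ is at most $\delta$.
\end{lemma}

\begin{proof}
Let $z=\e^{-\alpha}$ and $w=\e^{-\beta}$, so that $u(K+k)=\sqrt{1-z^2}\,z^{k-1}$ for $k\ge1$. Let $\gamma_R$ be the unit vector supported on $\{j>R\}$ with $\gamma_R(R+k)$ a positive multiple of $z^k-w^k$. Writing $D=(1-z^2)(1-w^2)(1-zw)$ and summing geometric series, we obtain
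\begin{gather*}
\sum_{k\ge1}(z^k-w^k)^2=\frac{(z-w)^2(1+zw)}D,\qquad
\sum_{k\ge1}z^{k-1}(z^k-w^k)=\frac{(z-w)(1-w^2)}{D},\\
\sum_{k\ge1}(z^k-w^k)(z^{k+1}-w^{k+1})=\frac{(z-w)^2(z+w)}D .
\end{gather*}
The angle $\phi$ between $\gamma_R$ and $\gamma_{R+1}$ thus has $\cos\phi=(z+w)/(1+zw)$, and
\[
\tan^2\frac\phi2=\tanh\frac\alpha2\,\tanh\frac\beta2\le\frac{\alpha\beta}4 .
\]
It follows that $\phi\le\sqrt{\alpha\beta}=\theta/K\le\delta$. Moreover, by convexity of the exponential,
\[
1-\langle u,\gamma_K\rangle^2=1-\frac{1-w^2}{1-z^2w^2}
=\frac{\e^{2\alpha}-1}{\e^{2(\alpha+\beta)}-1}\le\frac{\alpha}{\alpha+\beta}=\sin^2\theta .
\]
Both vectors are nonnegative, so the angle between $u$ and $\gamma_K$ is at most $\theta$. Let $g_0,\ldots,g_{K-m}$ be equally spaced on the arc from $u$ to $\gamma_K$. They are supported on $\{j>K\}$. For $r>K-m$, let $g_r=\gamma_{r+m}$.
\end{proof}

We now define three projectors on the oracle registers. The first is
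\[
\Pi_A=\sum_f\ket f\!\langle f|\otimes\bigotimes_x\ket{g_{r_x(f)}}\!\langle g_{r_x(f)}| .
\]
The projector $\Pi_C$ is onto the basis states in which $J_x\le r_x(f)+\Delta$ for some $x$. It is orthogonal to $\Pi_A$ by Lemma~\ref{lem:vectors}. Let $\Pi_B=I-\Pi_A-\Pi_C$.

Let $\psi_t$ be the state of the ideal run after $st$ steps during which no announcement is heard. Let $a_t,b_t,c_t$ be the norms of its three projections, and put $d_t=1-a_t^2=b_t^2+c_t^2$.

\begin{lemma}\label{lem:progress}
We have $d_{K+1}\le s^2\kappa^2/(2n)$, and $d_{t+1}\le d_t+2\omega a_tb_t+\omega^2$ for all $t$.
\end{lemma}

\begin{proof}
We claim that a step increases the angle between any vector and the range of $\Pi_A$ by at most $\delta$. The player's own unitaries commute with $\Pi_A$. So does an ideal verifier query, since it is a unitary that fixes the range of $\Pi_A$ pointwise.

Let $O$ be a work query. Fix $f$ and a basis state of the query registers, with the answer register in the Fourier basis. In this block, $\Pi_A$ and $O^\dagger\Pi_AO$ project the $J$ registers onto two product vectors. These differ in at most one factor, and that factor moves by an angle of at most $\delta$. Rotating one vector to the other in every block gives a unitary that maps the range of $\Pi_A$ onto that of $O^\dagger\Pi_AO$. It moves every vector by an angle of at most $\delta$, which proves the claim.

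The initial state lies in the range of $\Pi_A$. The angle of $\psi_{K+1}$ is therefore at most $(K+1)\omega=s\kappa\theta$. As $s\kappa\ge1$, concavity shows that its sine is at most $s\kappa\sin\theta$. This is the first inequality.

For the second, note that $s$ steps take $\Pi_C\psi_t$ to a vector supported on states with $J_x\le r_x+m$ for some $x$. That vector is orthogonal to the range of $\Pi_A$. So only $(\Pi_A+\Pi_B)\psi_t$ contributes to $a_{t+1}$. We may assume it is nonzero. Let $\phi$ and $\phi'$ be its angles to the range of $\Pi_A$ before and after the $s$ steps. Then $\phi'\le\phi+\omega$, and concavity gives $\sin\phi'\le\sin\phi+\omega\cos\phi$. Hence
\[
a_{t+1}^2=(a_t^2+b_t^2)\cos^2\phi'\ge a_t^2+b_t^2-(b_t+\omega a_t)^2\ge a_t^2-2\omega a_tb_t-\omega^2 .\qedhere
\]
\end{proof}

The second inequality involves $b_t$ but not $c_t$. Amplitude that is kept ready to answer an announcement does not help the player to make further progress. This is why aggressive play does not pay.

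\subsection{Payoff and collision probability}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
The time $T$ is independent of the player's instances, and she makes at most $KT$ steps. Since $\lambda=\Theta(1/K)$, we have $\E[T^{3/2}]=O(K^{3/2})$. A modulus polynomial in $nK\nu$ thus makes the expected error in Lemma~\ref{lem:ideal} at most $1/(nK)$. It remains to bound her probability of winning in the ideal run.

After her last $\Delta$ steps, the component $(I-\Pi_C)\psi_T$ still has $r_x<J_x$ for every $x$. The ideal verifier never accepts it. She therefore wins with probability at most $\E[c_T^2]$.

Let $\xi\in(0,1)$ solve $\xi/(1-\xi^2)=\omega/(\e^\lambda-1)$. From $b_t^2\ge2\xi a_tb_t-\xi^2a_t^2$ and Lemma~\ref{lem:progress},
\begin{align*}
c_t^2=d_t-b_t^2&\le d_t+\xi^2(1-d_t)-\frac\xi\omega\,(d_{t+1}-d_t-\omega^2)\\
&=\xi^2+\xi\omega+\frac\xi\omega\,(\e^\lambda d_t-d_{t+1}).
\end{align*}
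When we average with the weights~\eqref{eq:T}, the last term telescopes, leaving
\begin{equation}\label{eq:telescope}
\E[c_T^2]\le\xi^2+\xi\omega+(1-\xi^2)\,d_{K+1}.
\end{equation}
Let $\tau=\tan\theta$, so that $\tau^2=1/(2n-1)$. As $\omega\le s\kappa\theta/K$ and $\e^\lambda-1\ge\lambda=\theta(1-\tau^2)/(\tau K)$, we have
\[
\frac{\xi}{1-\xi^2}\le\frac{s\kappa\tau}{1-\tau^2}.
\]
It follows that $\xi'=\max(\xi,\tau)$ lies in $[\tau,s\kappa\tau]$. The right side of~\eqref{eq:telescope} is increasing in $\xi$, so we may replace $\xi$ by $\xi'$. This gives
\[
\E[c_T^2]\le s^2\kappa^2\left(\tau^2+\frac{1-\tau^2}{2n}+\frac{\tau\theta}K\right)
\le\frac{s^2\kappa^2}{n}\left(1+\frac1K\right).
\]
Here the first two terms in the bracket sum to exactly $1/n$, and $\tau\theta\le\tau^2\le1/n$. Adding the error $1/(nK)$ finishes the proof.
\end{proof}

\begin{claim}\label{clm:cp}
If all players are honest, the collision probability is at most $1/K$. For any choice of $K=K_n\to\infty$, honest play of the sum puzzle is a family with $\adv(s)\le s^2$ for all $s$, and $\mu_n\cp_n\to1$.
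\end{claim}

\begin{proof}
After the warm-up, each player halts in each step with conditional probability $p=1-\e^{-2\alpha}$. Thus
\[
1-\cp_n=\frac{np(1-p)^{n-1}}{1-(1-p)^n}=\left(\frac1n\sum_{k=0}^{n-1}\e^{2\alpha k}\right)^{-1}.
\]
This is at least $\e^{-\lambda}\ge1-1/K$, and it equals $1-\lambda/2+O(\lambda^2)$. Also $\mu_n=K+1/(1-\e^{-2n\alpha})$. Both $\lambda K$ and $2n\alpha K$ tend to $1$, so $\cp_n\sim1/(2K)$ and $\mu_n\sim2K$. The bound on $\adv(s)$ is Theorem~\ref{thm:example} with $\Delta=0$.
\end{proof}

\section{Lower bounds for every puzzle}\label{sec:lower}
Throughout this section, $Z$ is an exponential random variable with mean $1$. Our main goal is the following theorem.

\begin{theorem}\label{thm:lower}
Every family of races has $\Gamma\ge1$. If $\Gamma=1$, then $T_n/L_n$ converges in distribution to $(1+Z)/(1+\ln2)$, and $\liminf_n\mu_n\cp_n\ge1$.
\end{theorem}

By Claim~\ref{clm:cp}, the sum puzzle attains both bounds. The faster player in the proof uses only her opponents' algorithm, which she runs forwards and backwards.

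\subsection{Amplifying a strategy}
\begin{lemma}\label{lem:walk}
Fix $\pi_1,\ldots,\pi_d>0$ with sum $1$, numbers $\rho_1,\ldots,\rho_d\ge0$, and integers $P\ge k\ge1$. Put
\[
y_j=\sum_{e=1}^j\frac1{\pi_e},\qquad v^2=\sum_{j=1}^d\frac{\rho_j}{y_j}.
\]
There is a constant $C$ such that the following holds for every even $\sigma\ge2$ and all $n\ge n_0(\sigma)$. Suppose that a strategy runs in rounds of $\ell$ steps, and halts in round $j$ with probability $\rho_j/n$ for $1\le j\le d$. Then another strategy runs in phases of $(\sigma+3d)\ell$ steps and, for each $i=k,\ldots,P$, halts in phase $i$ with probability at least
\[
\frac{(2k-1)v^2\sigma^2-C\sigma}{n}.
\]
Neither $C$ nor $n_0$ depends on $\ell$, the puzzle, or the given strategy.
\end{lemma}

\begin{proof}
Purify the given strategy, so that round $r$ is a unitary $U_r$ and the initial state is $\ket0$. Round $r$ records in a fresh register whether the strategy has halted, and its output if so. Later rounds preserve this record. For fixed instances, pulling the records back to time $0$ gives an orthogonal decomposition
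\[
\ket0=\psi_1+\cdots+\psi_d+\psi_\infty .
\]
Here $\psi_j$ halts in round $j$, and $\psi_\infty$ does not halt within $d$ rounds. We call $j$ the \emph{sector}. After $r$ rounds, the records show whether $j\le r$.

The numbers $\|\psi_j\|^2$ depend on the instances. We let the strategy begin by choosing, in uniform superposition, one of $N$ independent batches of instances. Then $\|\psi_j\|^2\to\rho_j/n$ in probability as $N\to\infty$. The halting probabilities below are continuous functions of these squared norms. At the cost of increasing $C$, we may therefore assume that $\|\psi_j\|^2=\rho_j/n$ for $j\le d$.

\emph{The walk.} Take a path with vertices $0,\ldots,d$, in which edge $e$ joins $e-1$ and $e$. At any moment the walker is on an edge, and is at its endpoint of a prescribed parity. The vector $\ket e\psi$ at endpoint $r$ is stored as $\ket e\,U_r\cdots U_1\psi$. Switching parity applies $U_e$ or $U_e^\dagger$ controlled on $e$, and so costs one round. Put
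\[
\chi_r=\sqrt{\pi_r}\,\ket r+\sqrt{\pi_{r+1}}\,\ket{r+1},\qquad\text{where }\pi_0=\pi_{d+1}=0 .
\]
At vertex $0$ we apply $2\ket0\!\langle0|-I$ to the workspace of the strategy. At a vertex $r\ge1$ we act on the incident edges. In sectors $j\le r$ we apply $-I$. In sectors $j>r$ we apply the reflection that fixes $\chi_r$ and negates its orthogonal complement. None of these operations needs a query. Let $G_0$ and $G_1$ be their direct sums over the even and the odd vertices. Then $G_1G_0$ costs two rounds.

With $y_0=0$ and $y_\infty=\infty$, define for $i\in\{0,1\}$
\[
X_i=\sum_{j\in\{1,\ldots,d,\infty\}}\ \sum_{\substack{0\le r\le d,\ r<j\\ r\equiv i\ (\mathrm{mod}\ 2)}}
\left(1-\frac{y_r}{y_j}\right)\chi_r\otimes\psi_j .
\]
The part of $X_0$ at vertex $0$ is $\chi_0\otimes\ket0$, so $G_iX_i=X_i$ for both $i$. Comparing the coefficients at the two ends of each edge gives
\[
\Phi:=X_0-X_1=\sum_{j=1}^d\frac1{y_j}\sum_{e=1}^j\frac{(-1)^{e-1}}{\sqrt{\pi_e}}\,\ket e\otimes\psi_j,
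\qquad\|\Phi\|^2=\frac{v^2}n .
\]
In sector $j$, this vector is orthogonal to $\chi_r$ for $1\le r<j$. At vertex $0$, its inner product with $\ket1\ket0$ is $v^2/(n\sqrt{\pi_1})$. Hence $G_1\Phi=-\Phi$ and $G_0\Phi=-\Phi+O(1/n)$. For $c\ge0$ it follows that
\begin{equation}\label{eq:growth}
G_1G_0(X_0-c\Phi)=G_1\bigl(X_1+(c+1)\Phi\bigr)+O(c/n)=X_0-(c+2)\Phi+O(c/n).
\end{equation}

\emph{The strategy.} Let $\Pi$ project onto the sectors $j\le d$. Using at most $d$ rounds, we prepare $\sum_e\sqrt{\pi_e}\ket e\ket0$ at the even endpoints. This state agrees with $X_0$ in sector $\infty$. Both its distance from $X_0$ and $\|\Pi X_0\|$ are $O(n^{-1/2})$.

In every phase we apply $(G_1G_0)^{\sigma/2}$. From phase $k$ on, we follow this by the measurement with operators
\[
\sqrt{1-\eta^2}\;\Pi\qquad\text{and}\qquad I-(1-\eta)\Pi,\qquad\text{where }\eta=1-1/k.
\]
It costs at most $2d$ rounds: we run forwards to round $d$, weakly measure the records, and run back. On the first outcome we read off a solution and halt.

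On the second outcome, $X_0-k\sigma\Phi$ becomes $X_0-(k-1)\sigma\Phi+O(n^{-1/2})$. By~\eqref{eq:growth}, the next phase restores the coefficient $k\sigma$. So for $k\le i\le P$, the unnormalized state just before the measurement in phase $i$ is
\[
X_0-k\sigma\Phi+O(n^{-1/2}+\sigma^2/n),
\]
with an implied constant independent of $\sigma$. For $n\ge\sigma^4$, its projection by $\Pi$ has norm at least $(k\sigma v-O(1))/\sqrt n$. Since $(1-\eta^2)k^2=2k-1$, the lemma follows.
\end{proof}

\subsection{The value of speed}
Fix a family, and let $F_n$ be the distribution function of the halting time of $\mathcal A_n$. By Helly's selection theorem, every subsequence has a further subsequence along which $nF_n(tL_n)\to\Lambda(t)$ at all continuity points of $\Lambda$. Here $\Lambda:(0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous. We call any such $\Lambda$ a \emph{limit} of the family, and write $\Lambda(t-)$ for its left limit at $t$.

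Along this subsequence, $\Pr[T_n>tL_n]\to\e^{-\Lambda(t)}$ at continuity points. For every $t$, the probability that none of $n-1$ players has halted by time $(t+o(1))L_n$ is at least $\e^{-\Lambda(t)}-o(1)$. As $L_n$ is the median,
\begin{equation}\label{eq:median}
\Lambda(t)\le\ln2\ \text{ for }t<1,\qquad\Lambda(1)\ge\ln2 .
\end{equation}
For $a>0$ define
\[
I(a)=\E\,\Lambda(a+aZ)=\frac{\e}{a}\int_a^\infty\Lambda(t)\,\e^{-t/a}\,dt .
\]

\begin{lemma}\label{lem:two_scales}
For every limit $\Lambda$ and all $a,b>0$, with the convention $0\cdot\infty=0$,
\[
\Gamma\ge\frac{I(a)}{a^2}\cdot b\int_b^\infty\e^{-\Lambda(t)}\,dt .
\]
\end{lemma}

\begin{proof}
We work along the subsequence defining $\Lambda$. Fix $h>0$, an integer $d$, and numbers $0=R_0\le R_1\le\cdots\le R_d<\infty$, where each $R_j$ is either zero or less than $\Lambda(jh-)$. Put $\rho_j=R_j-R_{j-1}$ and $\ell=\lceil hL_n\rceil$. For large $n$ we have $R_j/n\le F_n(j\ell)$ for all $j\le d$. By randomly postponing or discarding the outputs of $\mathcal A_n$, we obtain a strategy that halts in round $j$ with probability exactly $\rho_j/n$.

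We choose the weights of the walk from the function
\[
y(r)=\begin{cases}r/a&\text{if }0\le r\le a,\\ \e^{r/a-1}&\text{if }r\ge a.\end{cases}
\]
Let $D=\sum_{e=1}^d1/\bigl(y(eh)-y(eh-h)\bigr)$ and $y_j=D\,y(jh)$. The weights $\pi_e=1/(y_e-y_{e-1})$ then sum to $1$. By Cauchy--Schwarz, $h^2D\le\int_0^\infty dr/y'(r)=2a^2$. Since $1/y(r)\ge\Pr[a+aZ\ge r]$, the parameter $v$ of Lemma~\ref{lem:walk} satisfies
\begin{equation}\label{eq:v}
\frac{v^2}{h^2}\ge\frac1{2a^2}\sum_{j=1}^d\rho_j\Pr[a+aZ\ge jh]
=\frac1{2a^2}\,\E\,R_{\min(d,\lfloor(a+aZ)/h\rfloor)} .
\end{equation}

Now fix $P\ge k\ge1$ and put $g=b/k$. For a large speed $s$, let $\sigma$ be the largest even integer with $(\sigma+3d)h<sg$. Since $L_n\to\infty$, a phase of Lemma~\ref{lem:walk} takes time less than $gL_n$ for large $n$. If the player halts in phase $i$, she is thus the only winner with probability at least $\e^{-\Lambda(ig)}-o(1)$. We let $n\to\infty$ and then $s\to\infty$. As $\sigma/s\to g/h$, we obtain
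\[
\Gamma\ge(2k-1)\,g^2\,\frac{v^2}{h^2}\sum_{i=k}^P\e^{-\Lambda(ig)} .
\]
By monotonicity, $g\sum_{i\ge k}\e^{-\Lambda(ig)}\ge\int_b^\infty\e^{-\Lambda}$. Letting $P\to\infty$ and then $k\to\infty$ gives
\[
\Gamma\ge\frac{2v^2}{h^2}\cdot b\int_b^\infty\e^{-\Lambda}.
\]
Finally, in~\eqref{eq:v} let $R_j\uparrow\Lambda(jh-)$, then $d\to\infty$, and then $h\to0$. By monotone convergence and Fatou's lemma, the supremum of the expectation there is at least $I(a)$.
\end{proof}

We need one more fact, which relates collisions to the law of $T_n$.

\begin{claim}\label{clm:cs}
Let $S_1,S_2$ be disjoint finite sets of positive integers. Omitting any term whose denominator is zero,
\[
\cp_n\ge\frac{n-1}{2n}\sum_{i=1}^2\frac{\Pr[T_n\in S_i]^2}{\sum_{t\in S_i}\Pr[T_n\ge t]} .
\]
\end{claim}

\begin{proof}
Given $T_n\ge t$, the players halt at time $t$ independently, each with the same probability $p$. At least one halts with probability $q=1-(1-p)^n$. At least two halt with probability $q-np(1-p)^{n-1}$. As a function of $q$, the latter vanishes at $0$ and has derivative $(n-1)p/(1-p)\ge(n-1)q/n$. So it is at least $\frac{n-1}{2n}q^2$. Hence
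\[
\cp_n\ge\frac{n-1}{2n}\sum_t\frac{\Pr[T_n=t]^2}{\Pr[T_n\ge t]},
\]
and we apply Cauchy--Schwarz on each $S_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Gamma<\infty$. Let $\Lambda$ be any limit. We first find an $a$ with $I(a)=1$.

By~\eqref{eq:median}, $\int_{1/2}^\infty\e^{-\Lambda}\ge1/4$. Lemma~\ref{lem:two_scales} with $b=1/2$ then gives $I(a)\le8\Gamma a^2$. So $I$ is finite and tends to $0$ at $0$. It is continuous by dominated convergence. Also $I(1)\ge\ln2$, so the same lemma shows that $\int_1^\infty\e^{-\Lambda}<\infty$. Thus $\Lambda$ is unbounded, and so is $I\ge\Lambda$. The required $a$ exists by the intermediate value theorem.

Take $b=a$ in Lemma~\ref{lem:two_scales}. By Jensen's inequality,
\[
\Gamma\ge\frac1a\int_a^\infty\e^{-\Lambda(t)}\,dt
=\E\,\e^{Z-\Lambda(a+aZ)}\ge\e^{1-I(a)}=1 .
\]

Now suppose that $\Gamma=1$. Equality in Jensen's inequality forces $\Lambda(a+aZ)=Z$ almost surely. By monotonicity, $\Lambda(t)=\max(0,t/a-1)$ for all $t$, and~\eqref{eq:median} gives $a=1/(1+\ln2)$. Every limit of the family is this same function, so $T_n/L_n$ converges in distribution to $a+aZ$.

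By Fatou's lemma, $\liminf\mu_n/L_n\ge2a$. Claim~\ref{clm:cs}, applied to the integers in $(aL_n,bL_n]$ for any $b>a$, gives $\liminf L_n\cp_n\ge(1-\e^{1-b/a})/(2a)$. Multiplying these bounds and letting $b\to\infty$ completes the proof.
\end{proof}

\subsection{Collisions in an arbitrary symmetric equilibrium}
A designer might accept $\Gamma>1$ in return for fewer collisions. Even then the classical rate cannot be reached.

\begin{theorem}\label{thm:collision}
Every family with $\adv(1)\le1$ has $\liminf_n\mu_n\cp_n\ge0.517$.
\end{theorem}

\begin{proof}
Pass to a subsequence that attains the lower limit and has a limit $\Lambda$. Let $\mu=\int_0^\infty\e^{-\Lambda}\in[1/2,\infty]$, so that $\liminf\mu_n/L_n\ge\mu$.

Fix $t>0$ and $0\le\rho<\Lambda(t-)$. By discarding outputs and using many batches of instances as before, we obtain a strategy of $\lceil tL_n\rceil$ steps whose success probability is concentrated at $\rho/n$. Two iterations of amplitude amplification \cite{BHMT02} use five runs of this strategy or its inverse. They succeed with probability $\sin^2(5\arcsin\sqrt{\rho/n})=(25-o(1))\rho/n$. A player of speed one can repeat this any fixed number of times on fresh instances. Therefore
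\[
1\ge\adv(1)\ge25\,\Lambda(t-)\sum_{i\ge1}\e^{-\Lambda(5it)}
\ge25\,\Lambda(t-)\left(\frac\mu{5t}-1\right).
\]
Taking $t=2$ and using~\eqref{eq:median} shows that $\mu<\infty$. Taking $t=\mu/10$ then gives $\Lambda(t-)\le1/25$. For this $t$, put
\[
p=1-\e^{-\Lambda(t-)}\le0.04,\qquad x=\frac1\mu\int_0^t\e^{-\Lambda}\in[0.096,\,0.1].
\]
Apply Claim~\ref{clm:cs} to the integers in $(0,t'L_n]$ and in $(t'L_n,bL_n]$. Let $n\to\infty$, and then let $t'\uparrow t$ and $b\to\infty$ through continuity points. We obtain
\[
2\liminf_n\mu_n\cp_n\ge\frac{p^2}x+\frac{(1-p)^2}{1-x}
=1+\frac{(x-p)^2}{x(1-x)}\ge1+\frac{0.056^2}{0.09}>1.034 .\qedhere
\]
\end{proof}

\section{Conclusion}
Several questions remain open.
\begin{itemize}
\item What is the infimum of $\liminf\mu_n\cp_n$ over families with $\adv(1)\le1$? It lies between $0.517$ and $1$, and it equals $1$ if we also require the optimal value $\Gamma=1$.
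\item The verifier of the sum puzzle checks a long sum in one query. Does Theorem~\ref{thm:example} have an analogue in the plain random oracle model with fast verification?
\item We have not shown that honest play is the only equilibrium of the sum puzzle. Nor have we treated a sequence of races, where a miner can withhold a block in order to start the next warm-up early. Can classical mining be made an equilibrium of that repeated game?
\end{itemize}

\end{document}
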